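# On the Minimum Description Length of Sources with Parameters of Bounded Variation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Universal lossless coding is studied for a source whose $k$-dimensional parameter may change at every instant, subject to a bound $V$ on the total distance it travels in the Fisher metric. The source belongs to a smooth family of finite-alphabet memoryless or Markov sources, with a compact convex parameter set, positive probabilities, and nonsingular Fisher information. For strings of length $n$ and $n^{-1/2}\ll V\ll n$, the minimax pointwise redundancy is shown to be $\frac k2\ln n+(c_k+o(1))(nV^2)^{1/3}$ nats. The constant $c_k$ depends only on the dimension, and it is determined for every $k$ by an explicit $k\times k$ eigenvalue equation. In particular, $c_1=\frac32s^{2/3}$, where $s\tanh s=1$. The constant is attained by one strongly sequential code that knows neither $n$ nor $V$.**

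*Key Words*—**Minimum description length, universal coding, nonstationary sources, total variation, dynamic regret, sequential coding.**

## I. Introduction

The price of not knowing a fixed $k$-dimensional parameter is about $\frac k2\ln n$ nats [1]–[3]. Merhav [4] found the corresponding price for a parameter that jumps a bounded number of times: each segment costs $\frac k2\ln n$, and each transition costs $\ln n$. Sequential codes for this model were developed in [5], [6]. Counting transitions, however, does not distinguish large changes from small ones, and it gives no useful bound for a parameter that moves slightly at every step.

Here we allow any number of transitions and limit only their total size. As an example, let $x_1,\dots,x_n$ be independent bits with $\Pr\{x_t=1\}=\theta_t$, where the $\theta_t$ lie in a fixed closed subinterval of $(0,1)$ and
$$\sum_t 2\left|\arcsin\sqrt{\theta_{t+1}}-\arcsin\sqrt{\theta_t}\right|\le V .$$
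For $n^{-1/2}\ll V\ll n$, we show that the smallest achievable worst-case excess of the code length over the ideal length for the best such parameter sequence is
$$\tfrac12\ln n+(1+o(1))\,\tfrac32\,(s^2nV^2)^{1/3},\qquad s\tanh s=1. \tag{1}$$
The same law holds for all memoryless and Markov families that satisfy the regularity condition (A) of Section III, with $\frac k2\ln n$ as the first term and $c_k(nV^2)^{1/3}$ as the second. The first two constants are $c_1\approx1.694$ and $c_2\approx2.292$. The converse concerns pointwise redundancy. We do not determine the best constant for expected redundancy, which may be smaller.

The order $n^{1/3}V^{2/3}$ is known. Bounds for logarithmic loss in terms of metric entropy appear in [7], and monotone sequences are treated in [8]. In online learning our criterion is called dynamic regret, and this order was obtained, up to logarithmic factors, for exp-concave losses [9]; see [10], [11] for later work. For Gaussian observations and convex constraints, Mourtada [12] expresses the redundancy through intrinsic volumes and characterizes it up to constant factors. The intrinsic volumes for monotone functions are in [13]. Exact minimax constants are classical for ellipsoids, beginning with Pinsker [14]. As far as we know, the redundancy constant under a total variation constraint has not been found before, even for $k=1$.

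The proof evaluates a penalized Shtarkov sum, of the kind discussed in [15]. The least penalized loss, as a function of the current parameter, obeys a dynamic program [16]: add the new loss, then take a Lipschitz envelope. We construct an integral of this function whose growth under these two operations can be computed. For $k=1$ this gives an explicit potential-based code in the spirit of [17]. For $k\ge2$ the integral involves the Hessian, and we use Newton tensors, as in Reilly [18] and in the theory of Hessian valuations [19].

Section II defines the model and the constants. Section III proves the converse. Section IV gives matching codes, including one that also accommodates abrupt transitions.

## II. Notation and Definitions

Let $\mathcal A$ be a finite alphabet and $d\ge0$ an integer. The state at time $t$ is $\sigma_t=(x_{t-d},\dots,x_{t-1})$, and the initial state is known. Let $p_\theta(x|\sigma)$, $\theta\in\Theta\subset\mathbb R^k$, be transition probabilities with stationary state distribution $\pi_\theta$. Memoryless sources have $d=0$. The Fisher information is
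$$\mathcal I(\theta)=\sum_{\sigma,x}\pi_\theta(\sigma)p_\theta(x|\sigma)\,\nabla\ln p_\theta(x|\sigma)\,\nabla\ln p_\theta(x|\sigma)^T .$$
Let $\operatorname{dist}(\theta,\theta')$ be the infimum of $\int(\dot\gamma^T\mathcal I(\gamma)\dot\gamma)^{1/2}$ over curves $\gamma$ in $\Theta$ from $\theta$ to $\theta'$. A *path* $\boldsymbol\theta\in\Theta^n$ defines a source and a length:
$$P_{\boldsymbol\theta}(x_1^n)=\prod_{t=1}^np_{\theta_t}(x_t|\sigma_t),\qquad \ell(\boldsymbol\theta)=\sum_{t=1}^{n-1}\operatorname{dist}(\theta_t,\theta_{t+1}).$$

We identify a code with a probability mass function (PMF) $Q$ and its length with $-\ln Q$, ignoring rounding. A code is *strongly sequential* if its PMFs are the marginals of one measure on infinite sequences. The minimax pointwise redundancy is
$$R_n(V)=\min_Q\max_{x_1^n}\max_{\ell(\boldsymbol\theta)\le V}\ln\frac{P_{\boldsymbol\theta}(x_1^n)}{Q(x_1^n)}=\ln\sum_{x_1^n}\max_{\ell(\boldsymbol\theta)\le V}P_{\boldsymbol\theta}(x_1^n). \tag{2}$$
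The second equality is Shtarkov's [2], and the optimal $Q$ is the normalized maximum likelihood. The penalized sum is
$$Z_n(\lambda)=\sum_{x_1^n}\max_{\boldsymbol\theta}P_{\boldsymbol\theta}(x_1^n)e^{-\lambda\ell(\boldsymbol\theta)} .$$
It is nondecreasing in $n$, since a path can be continued without moving.

We now define the constants. Let $I_p$ be the modified Bessel function of order $p$. For $\mu>0$ put $s=\sqrt{2\mu}$ and
$$G_l(\mu)=l+\frac{sI_{k/2+l}(s)}{I_{k/2+l-1}(s)}\quad(l=0,2),\qquad Y(\mu)=\frac{G_2(\mu)-G_0(\mu)}k .$$
Define three matrices acting on vectors $b=(b_0,\dots,b_{k-1})$ by
$$(Jb)_j=jb_{j-1},\qquad (Mb)_j=(k-1-j)b_{j+1},\qquad (Db)_j=(k-1-j)b_j .$$
For a nilpotent operator $N$, write $f(\mu-N)$ for the finite sum $\sum_if^{(i)}(\mu)(-N)^i/i!$. Set
$$K(\mu)=J+G_0'(\mu-M)+Y(\mu-M)J+Y'(\mu-M)D, \tag{3}$$
and let $\rho(\mu)$ be its spectral radius. We shall prove that $\rho(\mu)=1$ has exactly one positive root $\mu_k$. Define
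$$c_k=\tfrac32(2\mu_k)^{1/3}. \tag{4}$$

For $k=1$ we have $G_0=s\tanh s$ and $K=G_0'$, and the equation becomes $s\tanh s=1$. Its root is $s_1\approx1.1997$. For $k=2$,
$$K=\begin{pmatrix}G_0'&-G_0''\\1+Y&G_0'\end{pmatrix},\qquad G_0'=1-\frac{G_0^2}{s^2},\qquad 1+Y=\frac{G_0^2}{s^2-2G_0}.$$
The equation reduces to $I_1(s)/I_0(s)=2s/(s^2+2)$, with root $s\approx1.8883$.

The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the identity matrix. The letters $c,C$ denote positive constants that may change from line to line.

## III. The Lower Bound

The following condition is assumed in all three theorems.

**(A)** The set $\Theta$ is compact and convex, with nonempty interior. On a neighborhood of $\Theta$, every $p_\theta(x|\sigma)$ is positive and twice continuously differentiable, and $\mathcal I(\theta)$ is positive definite.

Under (A), $\operatorname{dist}$ is comparable to Euclidean distance. Also, $\operatorname{dist}(\theta,\theta')=(1+o(1))|\mathcal I(\vartheta)^{1/2}(\theta-\theta')|$ as $\theta,\theta'\to\vartheta$ in $\Theta$.

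***Theorem 1:*** Assume (A). For every $\epsilon>0$ there are $\eta>0$ and $C$ such that, for all $n$ and all $0\le V\le\eta n$,
$$R_n(V)\ge\frac k2\ln n+(1-\epsilon)c_k(nV^2)^{1/3}-C. \tag{5}$$

The exponent has a simple explanation. Under the penalty $\lambda$, a move of size $1/\lambda$ costs one nat and takes about $\lambda^2$ letters to detect. One therefore expects $\ln Z_n(\lambda)\approx\mu n/\lambda^2$ for some $\mu$, and
$$\min_\lambda\left(\lambda V+\mu n/\lambda^2\right)=\tfrac32(2\mu nV^2)^{1/3}.$$
The main task is to show that $\mu=\mu_k$.

*Proof of Theorem 1:* Lemmas 1–3 solve a Gaussian version of the problem. Lemmas 4 and 5 transfer the solution to blocks of the source, and Lemma 6 joins the blocks. The penalty is then converted into a constraint.

For a symmetric $k\times k$ matrix $H$, define the scalars $e_j$ and the Newton tensors $T_j$ by
$$\det(\mathbf 1+tH)=\sum_{j=0}^ke_jt^j,\qquad \operatorname{adj}(\mathbf 1+tH)=\sum_{j=0}^{k-1}T_jt^j .$$
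For a unit vector $\nu$ and $0\le j<k$, put
$$\alpha_j(\nu,H)=\nu^TT_j\nu,\qquad \beta_j(\nu,H)=\nu^THT_j\nu,$$
and let $\alpha_k=0$. Thus $\alpha_j$ is the $j$th elementary symmetric function of the compression of $H$ to $\nu^\perp$. Diagonalizing $H$ gives
$$e_{j+1}=\alpha_{j+1}+\beta_j,\qquad \operatorname{tr}(HT_j)=(j+1)e_{j+1},\qquad \sum_j(\alpha_j+\beta_j)=\det(\mathbf 1+H). \tag{6}$$
If $H\succeq0$, all $\alpha_j$ and $\beta_j$ are nonnegative. If $H=\operatorname{diag}(\kappa_1,\dots,\kappa_{k-1},\omega)$ and $\nu$ is the last coordinate vector, then
$$\alpha_j=e_j(\kappa),\qquad\beta_j=\omega\, e_j(\kappa). \tag{7}$$
In particular, these $2k$ functions are linearly independent. Below, $\xi$ is a standard normal vector in $\mathbb R^k$.

***Lemma 1:*** The matrix $K(\mu)$ is nonnegative and irreducible. Its spectral radius is continuous and strictly decreasing, and tends to zero as $\mu\to\infty$. Moreover, fix $\mu$ and a positive Perron vector $\bar b$ of $K(\mu)$. There is a function
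$$L(z,H)=\sum_j\big[a_j(r)\alpha_j(\nu,H)+b_j(r)\beta_j(\nu,H)\big],\qquad z=r\nu,\quad r=|z|,$$
whose coefficients are smooth and grow at most exponentially, such that:

a) $a(1)=0$, $b(1)=\bar b$, and $a'(1)=-(K(\mu)-J)\bar b$.

b) $E\,L(z+\sqrt\delta\,\xi,\,H+\delta\mathbf 1)=e^{\mu\delta}L(z,H)$ for every $\delta>0$.

c) For $H\succeq0$, $L\ge0$ when $|z|\le1$, and $L\ge c\det(\mathbf 1+H)$ when $|z|\le\frac12$.

*Proof:* At first let $\bar b$ be any nonnegative vector. Represent $\sum(a_j\alpha_j+b_j\beta_j)$ by the pair $(a,b)$. Let $N$ be differentiation with respect to $H$ in the direction $\mathbf 1$. Then
$$N\alpha_j=(k-j)\alpha_{j-1},\qquad N\beta_j=\alpha_j+(k-j)\beta_{j-1},$$
where terms with index $-1$ vanish. Hence $N(a,b)=(Ma+b,Mb)$, and
$$f(\mu-N)(a,b)=\big(f(\mu-M)a-f'(\mu-M)b,\ f(\mu-M)b\big). \tag{8}$$

Let $B=\sum\bar b_j\beta_j$. By (6), its average over $\nu$ is
$$B_0=\tfrac1k\big(J\bar b,\ (k\mathbf 1-D)\bar b\big).$$
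The difference $B_2=B-B_0$ is a spherical harmonic of degree two in $\nu$, and is zero if $k=1$. Put
$$\psi_l(r,\mu)=r^{1-k/2}\frac{I_{k/2+l-1}(sr)}{I_{k/2+l-1}(s)},\qquad L=\sum_{l=0,2}\psi_l(r,\mu-N)B_l .$$
We have $\psi_l(1,\mu)=1$ and $\partial_r\psi_l(1,\mu)=G_l(\mu)$. Thus, at $r=1$,
$$L=B,\qquad \partial_rL=G_2(\mu-N)B-kY(\mu-N)B_0 .$$
Taking the first component in (8) and using $G_2'=G_0'+kY'$ gives a).

The product of $\psi_l(r,\mu)$ and a spherical harmonic of degree $l$ solves $\frac12\Delta f=\mu f$ on all of $\mathbb R^k$ and grows at most exponentially. Gaussian averaging with variance $\delta$ therefore multiplies it by $e^{\mu\delta}$. Differentiating in $\mu$, we see that this averaging acts on $L$ as $e^{(\mu-N)\delta}$. The shift of $H$ acts as $e^{\delta N}$, which proves b).

Let $X$ be Brownian motion started at $z$, $|z|\le1$, and let $\tau$ be its hitting time of the unit sphere. Optional stopping gives $f(z)=E[e^{-\mu\tau}f(X_\tau)]$ for the same solutions $f$. Differentiation in $\mu$ then gives
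$$L(z,H)=E\big[e^{-\mu\tau}B(X_\tau,H+\tau\mathbf 1)\big]. \tag{9}$$
Since $\beta_{k-1}=\det H$, and $\Pr\{1\le\tau\le2\}$ is bounded below on $|z|\le\frac12$, part c) follows for positive $\bar b$.

Next take $H$ and $\nu$ as in (7), with $\omega=0$ and $\kappa\ge0$. By a),
$$\sum_j\big((K-J)\bar b\big)_je_j(\kappa)=\lim_{r\uparrow1}\frac{L(r\nu,H)}{1-r}.$$
By (9), this is nonnegative and nonincreasing in $\mu$. A multi-affine polynomial that is nonnegative on the positive orthant has nonnegative coefficients: send any chosen set of variables to infinity and set the others to zero. Hence $K-J$ is entrywise nonnegative and nonincreasing.

We use two standard formulas [20], valid for $p>-1$:
$$\frac{I_{p+1}(s)}{I_p(s)}=\sum_i\frac{2s}{s^2+\zeta_i^2},\qquad \frac{I_{p+1}(s)}{I_p(s)}=1-\frac{p+1/2}s+O(s^{-2}).$$
Here the $\zeta_i$ are the positive zeros of the ordinary Bessel function of order $p$. Setting $H=0$ in (9) gives
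$$K_{0j}=\binom{k-1}j(-1)^jG_0^{(j+1)}(\mu),$$
which is positive and strictly decreasing by the first formula. Also $K_{j,j-1}\ge j$. Thus $K$ is irreducible, and $\rho$ is continuous and strictly decreasing. As $\mu\to\infty$, the first formula shows that all derivatives of $G_0$ and $G_2$ tend to zero, and the second shows that $Y\to0$. So $K\to J$ and $\rho\to0$. ∎

Call a function $u$ on $\mathbb R^k$ *admissible* if it is convex, $\nabla u$ is Lipschitz, $|\nabla u|\le1$, and $u(y)\ge|y|-C$. In an integral involving such a function, $r\nu$ denotes its gradient and $H$ its Hessian, which exists almost everywhere.

***Lemma 2:*** Let $v$ be admissible, or strongly convex with Lipschitz gradient. Let $\gamma=(\gamma_0,\dots,\gamma_{k-1})$ be continuous, zero on $[0,r_0]$ for some $r_0>0$, and smooth on $[r_0,\infty)$. Suppose that $\gamma$ and $\gamma'$ grow at most exponentially. Then
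$$\int_{\{r>r_0\}}e^{-v}\sum_j\Big\{\big[(J\gamma)_j-r^2\gamma_j\big]\alpha_j+\big[(j+1)\gamma_j+r\gamma_j'\big]\beta_j\Big\}\,dy=0. \tag{10}$$

*Proof:* Suppose first that $v$ and $\gamma$ are smooth. The columns of $T_j(\nabla^2v)$ have zero divergence [18]. This is the cofactor identity for the map $y\mapsto y+t\nabla v(y)$. Using $\nabla r=H\nu$ and (6), we find that the integrand is the divergence of
$$e^{-v}\sum_j\gamma_j(r)\,T_j\nabla v .$$
This field decays at least exponentially, so the integral is zero. For general $v$, mollify. The Hessians converge boundedly almost everywhere, so dominated convergence applies. For general $\gamma$, multiply by a smooth cutoff that rises from 0 to 1 on $[r_0+h,r_0+2h]$, and let $h\to0$. Since $\gamma(r_0)=0$, the derivatives stay locally bounded and converge pointwise. ∎

We turn to the Gaussian problem. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. For $h=(h_1,\dots,h_m)$ with $h_t\in\mathbb R^k$ and $h_0=0$, put
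$$\Lambda(h)=\sum_{t=1}^m\Big(\sqrt\delta\,h_t\cdot\xi_t-\frac\delta2|h_t|^2\Big),\qquad \operatorname{var}(h)=\sum_{t=1}^m|h_t-h_{t-1}|,$$
and define
$$g_\delta(m)=E\sup_he^{\Lambda(h)-\operatorname{var}(h)},\qquad g_\delta(m,y)=E\sup_he^{\Lambda(h)-\operatorname{var}(h)-|y-h_m|}.$$
Rescaling $h$ shows that
$$E\sup_he^{\Lambda(h)-\operatorname{var}(h)/2}=g_{4\delta}(m). \tag{11}$$

***Lemma 3:*** The equation $\rho(\mu)=1$ has a unique positive root $\mu_k$. For every $\epsilon>0$ there is $C$ such that, for all sufficiently small $\delta$ and all $m$,
$$g_\delta(m)\le Ce^{(\mu_k+\epsilon)m\delta},\qquad g_\delta(2m,0)\ge C^{-1}e^{(\mu_k-\epsilon)2m\delta}. \tag{12}$$

*Proof:* Fix $\mu$ with $\rho(\mu)\ne1$, and take $L$ from Lemma 1. For admissible $u$, define
$$\Phi(u)=\int e^{-u}L(\nabla u,\nabla^2u)\,dy .$$

*Step 1: the size of $\Phi$.* We claim that the three quantities
$$\Phi(u),\qquad\int e^{-u}\det(\mathbf 1+H),\qquad\int e^{-u} \tag{13}$$
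agree within constant factors that do not depend on $u$.

The map $y\mapsto y+\nabla u(y)$ is bi-Lipschitz and moves points by at most one. A change of variables therefore shows that the last two quantities agree within a factor $e$. By (6), the first is at most a constant times the second.

For the reverse inequality, apply (10) with $\gamma_j=-\chi(r)(8k)^jr^{-k-1}$, where $\chi$ is smooth, vanishes on $[0,\frac14]$, and equals one on $[\frac12,\infty)$. For $\frac12\le r\le1$, every coefficient of $\alpha_j$ and $\beta_j$ in (10) is at least $\frac18$. For smaller $r$ the coefficients are bounded. Hence
$$\int e^{-u}\det(\mathbf 1+H)\le C\int_{\{r\le1/2\}}e^{-u}\det(\mathbf 1+H).$$
Lemma 1c) now proves the claim.

*Step 2: one observation.* For admissible $u$, let
$$v(y)=u(y)-\sqrt\delta\,y\cdot\xi+\tfrac\delta2|y|^2,\qquad u^+(y)=\min_{y'}\{v(y')+|y-y'|\}.$$
The convex conjugate of $u^+$ is that of $v$ restricted to the unit ball. It is strongly convex, so $\nabla u^+$ is Lipschitz. The other conditions for admissibility of $u^+$ are immediate.

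On $\{|\nabla v|\le1\}$, the functions $u^+$ and $v$ agree, as do their gradients and, almost everywhere, their Hessians. Elsewhere $|\nabla u^+|=1$, so $\nabla^2u^+\nabla u^+=0$ almost everywhere. There all $\beta_j$ vanish, and $L=0$ because $a(1)=0$. Thus
$$\Phi(u^+)=\int e^{-v}L(\nabla v,\nabla^2v)-\int_{\{|\nabla v|>1\}}e^{-v}L(\nabla v,\nabla^2v). \tag{14}$$

Apply (10) with $r_0=1$ and $\gamma_j(r)=r^{-j-1}\int_1^rt^jb_j(t)\,dt$. This removes the $\beta_j$ from the last integral in (14), which becomes
$$\int_{\{r>1\}}e^{-v}\sum_j\tilde a_j(r)\alpha_j,\qquad \tilde a=a+r^2\gamma-J\gamma .$$
By Lemma 1a),
$$\tilde a(1)=0,\qquad\tilde a'(1)=-(K-J)\bar b+\bar b-J\bar b=(1-\rho(\mu))\bar b. \tag{15}$$
So every $\tilde a_j$ has the sign of $1-\rho(\mu)$ on some interval $(1,r_1]$.

Now take expectations at a fixed $y$. The factor $e^{u(y)-v(y)}$ is a likelihood ratio under which $\nabla v(y)$ has the law of $z'=\nabla u(y)+\sqrt\delta\,\xi$. Also $\nabla^2v=\nabla^2u+\delta\mathbf 1$. Lemma 1b) gives
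$$E\Phi(u^+)=e^{\mu\delta}\Phi(u)-\int e^{-u}\,E\Big[1\{|z'|>1\}\sum_j\tilde a_j(|z'|)\,\alpha_j\Big(\frac{z'}{|z'|},H+\delta\mathbf 1\Big)\Big]dy .$$
The event $|z'|>r_1$ requires $|\xi|>(r_1-1)/\sqrt\delta$. Its contribution is therefore at most $o(\delta)\int e^{-u}\det(\mathbf 1+H)$ in absolute value, uniformly in $u$. The rest has a known sign. By Step 1,
$$\begin{aligned}E\Phi(u^+)&\le(e^{\mu\delta}+o(\delta))\Phi(u)&&\text{if }\rho(\mu)<1,\\ E\Phi(u^+)&\ge(e^{\mu\delta}-o(\delta))\Phi(u)&&\text{if }\rho(\mu)>1.\end{aligned} \tag{16}$$

*Step 3: iteration.* Start from $u_0(y)=\sqrt{1+|y|^2}$, and put $u_t=u_{t-1}^+$, using $\xi_t$ at step $t$. Since $|y|\le u_0(y)\le|y|+1$, the quantities $Ee^{-u_m(y)}$ and $g_\delta(m,y)$ agree within a factor $e$. By (13) and (16), for small $\delta$ and all $m$,
$$\begin{aligned}\int g_\delta(m,y)\,dy&\le Ce^{(\mu+\epsilon)m\delta}&&\text{if }\rho(\mu)<1,\\ \int g_\delta(m,y)\,dy&\ge ce^{(\mu-\epsilon)m\delta}&&\text{if }\rho(\mu)>1.\end{aligned} \tag{17}$$
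Integrating $e^{-|y-h_m|}$ shows that $g_\delta(m)\le C\int g_\delta(m,y)\,dy$. So the upper bound also holds for $g_\delta(m)$.

Suppose that $\rho(\mu)>1$ and $\epsilon<\mu$. We have $\operatorname{var}(h)+|y-h_m|\ge|y|$. By (11) and the upper bound at a sufficiently large value of $\mu$,
$$g_\delta(m,y)\le Ce^{Cm\delta-|y|/2}.$$
At least half of the lower bound in (17) therefore comes from a ball of radius $C(1+m\delta)$. Hence some $y$ satisfies
$$g_\delta(m,y)\ge c(1+m\delta)^{-k}e^{(\mu-\epsilon)m\delta}.$$
Concatenate a path from $0$ to $y$ with a path from $y$ to $0$. Independence and time reversal give $g_\delta(2m,0)\ge g_\delta(m,y)^2$.

If $\rho=1$ has a root, we obtain (12) by taking $\mu$ close to it on either side. For $k=1$ the root is $s_1^2/2$. For general $k$, restricting $h$ to one axis shows that $g_\delta(m)$ dominates its one-dimensional counterpart. The upper bound then shows that $\rho(\mu)<1$ forces $\mu\ge\mu_1$. By Lemma 1, the root exists and is unique. ∎

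The next lemma controls paths that travel far, and it will also give the explicit code of Section IV. Put
$$F(z)=\begin{cases}\cosh(s_1z)/\cosh s_1,&|z|\le1,\\|z|,&|z|>1.\end{cases}$$
Because $s_1\tanh s_1=1$, this function is continuously differentiable. It is convex, and satisfies $F(z)\ge|z|$, $|F'|\le F$, and $F''\le2\mu_1F$ almost everywhere. For $\lambda>0$ and a positive Lipschitz function $f$ on $[\varphi_0,\varphi_1]$, define
$$\Gamma(f)=f(\varphi_0)+f(\varphi_1)+\lambda\int_{\varphi_0}^{\varphi_1} f\,F\Big(\frac{f'}{\lambda f}\Big)d\varphi,\qquad f^\sharp(\varphi)=\max_{\varphi'}f(\varphi')e^{-\lambda|\varphi-\varphi'|}.$$

***Lemma 4:*** We have $2\max f\le\Gamma(f)$ and $\Gamma(f^\sharp)\le\Gamma(f)$. Further, let $p_\varphi$ be a positive PMF that is continuously differentiable in $\varphi$. Suppose that its score $\partial_\varphi\ln p_\varphi$ has absolute value at most $b_*$ and variance at most $v_*$. Then
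$$\sum_x\Gamma\big(f\,p_\cdot(x)\big)\le\big(1+\mu_1v_*e^{b_*/\lambda}\lambda^{-2}\big)\Gamma(f). \tag{18}$$

*Proof:* Since $F(z)\ge|z|$, the contribution of any interval to $\Gamma(f)$ is at least the variation of $f$ on it. This gives the first inequality.

On the contact set $\{f^\sharp=f\}$, the derivatives of the two functions agree almost everywhere. Every maximizer in the definition of $f^\sharp$ is a contact point. So on a complementary interval $(\varphi_-,\varphi_+)$ between contact points,
$$f^\sharp(\varphi)=\max\{f(\varphi_-)e^{-\lambda(\varphi-\varphi_-)},\ f(\varphi_+)e^{-\lambda(\varphi_+-\varphi)}\}.$$
As $F(\pm1)=1$, its contribution equals its variation, $f(\varphi_-)+f(\varphi_+)-2\min f^\sharp$, the minimum being over that interval. This is at most the variation of $f$ there. On a complementary interval $[\varphi_0,\varphi_+)$, the contribution including the endpoint term is $f(\varphi_+)$, which is at most $f(\varphi_0)+\int_{\varphi_0}^{\varphi_+}|f'|$. The other end is symmetric. This proves the second inequality.

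In the sum in (18), the endpoint terms are unchanged, and $F(z)$ is replaced by $EF(z+\zeta/\lambda)$, where $\zeta$ is the score. Since $E\zeta=0$ and $F''(z+y)\le2\mu_1e^{|y|}F(z)$, Taylor's formula gives (18). ∎

For $\vartheta,\vartheta'\in\Theta$, let $\ell(\vartheta,\boldsymbol\theta)$ and $\ell(\vartheta,\boldsymbol\theta,\vartheta')$ be the lengths of a path with the indicated endpoints attached. For a block of $m$ letters, with any initial state, put
$$W_m^\lambda(\vartheta)=\sum_{x_1^m}\max_{\boldsymbol\theta}P_{\boldsymbol\theta}(x_1^m)e^{-\lambda\ell(\vartheta,\boldsymbol\theta)}.$$
Define $W_m^\lambda(\vartheta,\vartheta')$ in the same way, using $\ell(\vartheta,\boldsymbol\theta,\vartheta')$. All estimates below are uniform in the initial state.

***Lemma 5:***

a) $W_m^\lambda(\vartheta)\le Ce^{Cm/\lambda^2}$ for all $\lambda\ge1$, $m$, and $\vartheta$.

b) Fix $T\ge1$, and let $m=2\lceil T\lambda^2/2\rceil$ and $\delta=\lambda^{-2}$. As $\lambda\to\infty$,
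$$W_m^\lambda(\vartheta)\le g_\delta(m)+o(1),\qquad W_m^\lambda(\vartheta,\vartheta)\ge g_\delta(m,0)-o(1).$$
The first estimate is uniform on $\Theta$, and the second on compact subsets of its interior.

*Proof:* a) Reveal each letter by asking whether it is the first letter of $\mathcal A$, then whether it is the second, and so on. Let $\varphi_{\sigma,i}(\theta)$ be the conditional probability of "yes" to question $i$ in state $\sigma$. By (A), these probabilities lie in a closed subinterval of $(0,1)$, and
$$\sum_{\sigma,i}|\varphi_{\sigma,i}(\theta)-\varphi_{\sigma,i}(\theta')|\le C_1\operatorname{dist}(\theta,\theta').$$
Use Lemma 4 with penalty $\lambda'=\lambda/C_1$. For each pair $(\sigma,i)$, start from $f_{\sigma,i}(\varphi)=e^{-\lambda'|\varphi-\varphi_{\sigma,i}(\vartheta)|}$, which has $\Gamma=2$. Whenever that question is asked, multiply the function by $\varphi$ or $1-\varphi$ according to the answer, and apply $\sharp$.

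Summed over the answers, the product $\prod\Gamma(f_{\sigma,i})$ grows by a factor of at most $1+C/\lambda^2$ per question. At the end, for every path,
$$\prod\Gamma(f_{\sigma,i})\ge\prod\max f_{\sigma,i}\ge P_{\boldsymbol\theta}(x_1^m)e^{-\lambda\ell(\vartheta,\boldsymbol\theta)}.$$
There are fewer than $|\mathcal A|$ questions per letter, so a) follows.

b) By compactness, it suffices to treat sequences along which $\vartheta\to\vartheta_*$ and the initial state is fixed. Write
$$\theta_t=\vartheta+\lambda^{-1}\mathcal I(\vartheta_*)^{-1/2}h_t .$$
Paths with $\operatorname{var}(h)>U$ have $\lambda\ell(\vartheta,\boldsymbol\theta)\ge cU$. They contribute at most $e^{-cU/2}W_m^{\lambda/2}(\vartheta)$ to either block sum. By (11), they contribute at most $e^{-U/2}g_{4\delta}(m)$ to either Gaussian expectation. By a) and Lemma 3, both bounds vanish as $U\to\infty$, uniformly for large $\lambda$. We may therefore restrict to $\operatorname{var}(h)\le U$, with $U$ fixed.

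On this set $|h_t|\le U$, and the source penalties differ from the Gaussian ones by a uniform $o(1)$. Write the block sums as expectations under the constant parameter $\vartheta$, and put
$$S_t=\lambda^{-1}\mathcal I(\vartheta_*)^{-1/2}\sum_{i\le t}\nabla\ln p_\vartheta(x_i|\sigma_i).$$
Then, uniformly in $h$,
$$\ln\frac{P_{\boldsymbol\theta}}{P_\vartheta}=\sum_th_t\cdot(S_t-S_{t-1})-\frac\delta2\sum_t|h_t|^2+o_P(1). \tag{19}$$
To see this, expand to second order. The remainders total $o(m/\lambda^2)=o(1)$. The state chains are uniformly ergodic, so the partial sums of $\delta[\nabla^2\ln p_\vartheta(x_t|\sigma_t)+\mathcal I(\vartheta_*)]$ tend to zero in probability, uniformly for $t\le m$. The matrices $h_th_t^T$ have variation at most $2U^2$, and summation by parts gives (19).

The martingale $S$ has increments of size $O(1/\lambda)$. Its predictable covariation at step $\lfloor t/\delta\rfloor$ tends in probability to $t\mathbf 1$. By the martingale functional central limit theorem [21, Ch. 7], its interpolation converges in law to Brownian motion. So does that of $\sqrt\delta\sum_{i\le t}\xi_i$. The two walks can thus be coupled so that their uniform distance tends to zero in probability.

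Summation by parts shows that the first sum in (19) is $2U$-Lipschitz in $S$ for the uniform norm. Under the coupling, the source and Gaussian exponents therefore differ by $o_P(1)$, uniformly in $h$. Each is at most $2U$ times the maximum norm of its walk, plus $CU^2T$. These maxima have uniformly sub-Gaussian tails, by the Azuma–Hoeffding inequality and its Gaussian analogue. The exponentials are thus uniformly integrable, and the comparison passes to expectations.

The constraint $\theta_t\in\Theta$ can only reduce the source supremum. For large $\lambda$ it is inactive when $\vartheta_*$ is interior. This proves both estimates. ∎

***Lemma 6:*** For every $\epsilon>0$ there are $\lambda_0$ and $C$ such that, for $\lambda\ge\lambda_0$ and $n\ge\lambda^2$,
$$\left|\ln Z_n(\lambda)-k\ln\lambda-\mu_k\frac n{\lambda^2}\right|\le\epsilon\frac n{\lambda^2}+C. \tag{20}$$

*Proof:* Take $\epsilon$ small and use the blocks of Lemma 5b). We choose $T$ large first, and then $\lambda_0$.

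For the upper bound, let $\mathcal N$ be a maximal $1/\lambda$-separated subset of $\Theta$ in the metric $\operatorname{dist}$. It has at most $C\lambda^k$ points, and a ball of radius $r/\lambda$ contains at most $C(1+r)^k$ of them. By Lemma 5a),
$$W_m^\lambda(\vartheta,\vartheta')\le\min\big\{W_m^\lambda(\vartheta),\ Ce^{CT-\lambda\operatorname{dist}(\vartheta,\vartheta')/2}\big\}.$$
Use the first bound when $\lambda\operatorname{dist}(\vartheta,\vartheta')$ is at most a large multiple of $T$, and the second otherwise. Lemmas 3 and 5b) give
$$\sum_{\vartheta'\in\mathcal N}W_m^\lambda(\vartheta,\vartheta')\le CT^ke^{(\mu_k+\epsilon)T}\le e^{(\mu_k+2\epsilon)T-2},$$
since $C$ does not depend on $T$.

By monotonicity, we may increase $n$ to a multiple of $m$. In any path, insert a nearest point of $\mathcal N$ at every block boundary. This adds at most $2/\lambda$ per block to the length. Bound the maximum over the inserted points by the sum over them, and sum the blocks from last to first. We obtain
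$$Z_n(\lambda)\le C\lambda^ke^{(\mu_k+2\epsilon)T\lceil n/m\rceil}.$$

For the lower bound, choose a closed interior ball $\Theta_0$ on which $\theta\mapsto p_\theta$ is bi-Lipschitz. It exists because $\mathcal I$ is nonsingular. Consider the first $\lceil\lambda^2\rceil$ letters under a constant parameter $\vartheta\in\Theta_0$. By uniform ergodicity and Chebyshev's inequality, the event $\mathcal E_\vartheta$ that all empirical transition probabilities are within $C/\lambda$ of $p_\vartheta$ has probability at least $\frac12$. We can choose $c\lambda^k$ points of $\Theta_0$ for which these events are disjoint. For those points,
$$\sum_\vartheta P_\vartheta(\mathcal E_\vartheta)\ge c\lambda^k. \tag{21}$$

On $\mathcal E_\vartheta$, hold the parameter at $\vartheta$ during these letters. In every later block, use the path that is optimal for the penalty $\lambda\ell(\vartheta,\cdot,\vartheta)$. By the triangle inequality, these block penalties together cover the penalty of the whole path. Lemmas 3 and 5b) give $W_m^\lambda(\vartheta,\vartheta)\ge e^{(\mu_k-2\epsilon)T}$. Hence
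$$Z_n(\lambda)\ge c\lambda^k\exp\Big\{(\mu_k-2\epsilon)T\Big\lfloor\frac{n-\lceil\lambda^2\rceil}m\Big\rfloor\Big\}.$$
Since $m/\lambda^2\to T$ and $\epsilon$ is arbitrary, (20) follows. ∎

We can now finish the proof of the theorem. Taking $\lambda=\sqrt n$ in (21) gives
$$R_n(V)\ge R_n(0)\ge\frac k2\ln n-C.$$
This settles the case of bounded $nV^2$, so assume that $nV^2$ is large. Put
$$\lambda_*=(2\mu_kn/V)^{1/3},\qquad N_*=n/\lambda_*^2,\qquad\phi(\lambda)=\mu_kn/\lambda^2 .$$
Then $N_*$ is large, $\lambda_*\ge\lambda_0$ if $\eta$ is small, and
$$V=-\phi'(\lambda_*),\qquad \lambda_*V+\phi(\lambda_*)=3\mu_kN_*=c_k(nV^2)^{1/3}. \tag{22}$$

Fix a small $\kappa>0$. Let $\lambda=(1+\kappa)\lambda_*$, $\lambda'=(1+2\kappa)\lambda_*$, and $V'=-\phi'(\lambda')=V/(1+2\kappa)^3$. For each string, choose a maximizing path in $Z_n(\lambda)$. The strings whose paths are longer than $V$, and those whose paths are shorter than $V'$, contribute at most
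$$e^{-(\lambda-\lambda_*)V}Z_n(\lambda_*)\qquad\text{and}\qquad e^{(\lambda'-\lambda)V'}Z_n(\lambda'),$$
respectively. Apart from $k\ln\lambda$ and the errors in (20), the logarithms of these bounds are the values at $\lambda$ of the tangents to $\phi$ at $\lambda_*$ and $\lambda'$. By strict convexity, both values are below $\phi(\lambda)-c\kappa^2N_*$.

Apply Lemma 6 with an accuracy much smaller than $\kappa^2$. For large $N_*$, the two contributions total at most $Z_n(\lambda)/2$. The remaining strings have paths of length between $V'$ and $V$. By (2),
$$R_n(V)\ge\lambda V'+\ln Z_n(\lambda)-\ln2\ge k\ln\lambda_*+(1-O(\kappa))\,3\mu_kN_*-C.$$
Finally, $k\ln\lambda_*=\frac k2\ln n-\frac k2\ln N_*$, and $\ln N_*\le\kappa N_*+C$. Taking $\kappa$ small proves Theorem 1. ∎

## IV. Achievability

We first match (5) when $n$ and $V$ are known. We then remove this knowledge and allow abrupt transitions as well, by the mixture over transition instants used in [4].

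***Theorem 2:*** Assume (A). There is a strongly sequential code $Q$ such that, for every $\epsilon>0$, the following hold with suitable $\eta>0$ and $C$.

a) For all $n$ and all $0\le V\le\eta n$,
$$R_n(V)\le\frac k2\ln n+(1+\epsilon)c_k(nV^2)^{1/3}+C. \tag{23}$$

b) Divide any path $\boldsymbol\theta\in\Theta^n$ into $q$ consecutive segments with durations $n_i$ and lengths $V_i\le\eta n_i$. Jumps between segments are not counted in the $V_i$. Then, for every $x_1^n$,
$$\ln\frac{P_{\boldsymbol\theta}(x_1^n)}{Q(x_1^n)}\le\sum_{i=1}^q\Big[\frac k2\ln n_i+(1+\epsilon)c_k(n_iV_i^2)^{1/3}\Big]+\sum_{i=1}^{q-1}\ln n_i+Cq\ln\ln(n+2). \tag{24}$$

*Proof:* a) By (2), $R_n(V)\le\lambda V+\ln Z_n(\lambda)$. If $N_*\ge1$, take $\lambda=\lambda_*$ and use (20) and (22). Otherwise, increase $V$ until $N_*=1$, which gives $R_n(V)\le\frac k2\ln n+C$. Bounded values of $n$ are absorbed in $C$.

b) For integers $j\ge1$ and $w\ge0$, put $N_j=\lceil e^{\sqrt j}\rceil$ and $V_{j,w}=(w^3/N_j)^{1/2}$. Let $Q_{j,w}$ attain $R_{N_j}(V_{j,w})$, and continue it after time $N_j$ with uniformly distributed letters. Extending a path without moving and summing over the unseen letters shows that
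$$Q_{j,w}(x_1^n)\ge P_{\boldsymbol\theta}(x_1^n)e^{-R_{N_j}(V_{j,w})}$$
whenever $n\le N_j$ and $\ell(\boldsymbol\theta)\le V_{j,w}$. Let $Q_0$ be the mixture of these codes with weights proportional to $j^{-2}(w+1)^{-2}$.

Given a path of duration $n$ and length $V$, choose the least $j$ with $N_j\ge n$, and take $w=\lceil(N_jV^2)^{1/3}\rceil$. Then
$$j\le1+\ln^2n,\qquad N_j/n\to1,\qquad V\le V_{j,w}\le2(V+N_j^{-1/2}).$$
After reducing $\eta$, part a) applies for all large $n$. The weight costs $O(\ln\ln(n+2))+2\ln(w+1)$, and the last term is at most $\epsilon w+C$. Since $\epsilon$ is arbitrary, $Q_0$ satisfies (24) for $q=1$.

To define $Q$, draw independent segment durations with probabilities proportional to $1/(m\ln^2(m+1))$, $m\ge1$. Restart $Q_0$ from the current state in each segment. The duration of a completed segment costs $\ln n_i+O(\ln\ln(n+2))$. The last segment need only survive for $n_q$ steps, which has probability at least $c/\ln(n_q+1)$. Adding these costs gives (24). ∎

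When all $V_i$ vanish, (24) gives the segment and transition costs of [4]. The coefficient $c_k$ cannot be reduced even if the segmentation and the $V_i$ are known. Indeed, the sum (2) for that class is at least the product of the sums for its segments, each minimized over the initial state, and Theorem 1 applies to each factor.

Since the segmentation in (24) is arbitrary, the code adapts to the local speed of the source. Let $\theta_t=\theta(t/n)$, where $\theta(\cdot)$ consists of finitely many pieces, each continuously differentiable up to its endpoints. Apply (24) to a fixed partition of $[0,1]$ that includes the jumps, let $n\to\infty$, and then refine the partition. This gives
$$\limsup_{n\to\infty}\,n^{-1/3}\max_{x_1^n}\ln\frac{P_{\boldsymbol\theta}(x_1^n)}{Q(x_1^n)}\le c_k\int_0^1\big(\dot\theta^T\mathcal I(\theta)\dot\theta\big)^{1/3}dt. \tag{25}$$

The code of Theorem 2 involves sums over all strings, and no claim is made about its complexity. For a scalar memoryless family, these sums can be replaced by one-dimensional integrals. Parametrize $\Theta$ by Fisher arc length. Let $|\Theta|$ be its length, and let $b_*$ bound the absolute value of the score. Fix $\lambda>0$, start from $f_0\equiv1$, and set
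$$Q_\lambda(x\,|\,x_1^{t-1})=\frac{\Gamma(f_{t-1}\,p_\cdot(x))}{\sum_{x'}\Gamma(f_{t-1}\,p_\cdot(x'))},\qquad f_t=\big(f_{t-1}\,p_\cdot(x_t)\big)^\sharp. \tag{26}$$

***Theorem 3:*** Assume (A), with $k=1$ and $d=0$. For every $n$, every string, and every path,
$$\ln\frac{P_{\boldsymbol\theta}(x_1^n)}{Q_\lambda(x_1^n)}\le\lambda\ell(\boldsymbol\theta)+\frac{\mu_1e^{b_*/\lambda}}{\lambda^2}\,n+\ln\Big(1+\frac{\lambda|\Theta|}2\Big). \tag{27}$$

*Proof:* In this parametrization the score has variance one. By Lemma 4,
$$Q_\lambda(x_t|x_1^{t-1})\ge\exp\big(-\mu_1e^{b_*/\lambda}\lambda^{-2}\big)\frac{\Gamma(f_t)}{\Gamma(f_{t-1})}.$$
Multiply over $t$. The bounds $\Gamma(f_0)\le2+\lambda|\Theta|$ and $\Gamma(f_n)\ge2\max f_n\ge2P_{\boldsymbol\theta}(x_1^n)e^{-\lambda\ell(\boldsymbol\theta)}$ then give (27). ∎

With $\lambda=\lambda_*$, the code (26) attains (1).

Finally, condition (A) excludes probabilities that approach zero. For the full binary range $[0,1]$, replace $F$ on $[-1,1]$ by $(1+z^2)/2$. Then $F''\le1\le2F$, so the factor in (18) becomes $1+v_*/\lambda^2$, with no bound on the score. Passing to the limit from closed subintervals gives
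$$R_n(V)\le\lambda V+n/\lambda^2+\ln(1+\pi\lambda/2).$$
Together with Theorem 1, this places the coefficient of $(nV^2)^{1/3}$ for the full binary range asymptotically between $c_1\approx1.694$ and $\frac32\,2^{1/3}\approx1.890$. Its exact value is not determined here.
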